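# Differentially Private Data Cubes: Short Proofs for Noise-Source Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data cube can be released privately by perturbing a few of its cuboids, the *noise sources*, and deriving a requested set $\mathcal L$ of cuboids from them. The main result of Ding, Winslett, Han, and Li (SIGMOD 2011) concerns the choice of sources. Minimizing the largest variance and maximizing the weight of the accurate cuboids are both NP-hard. On $d$ dimensions, they can be approximated within $(\ln|\mathcal L|+1)^2$ and $1-1/e$, respectively, in time polynomial in $2^d$. We give a short, complete proof of this result. Our hardness reduction has no gadgets: the vertices of a graph are dimensions with five values each, its edges are the requested cuboids, and one counting inequality proves correctness. It replaces a five-part construction which, as printed, maps a no-instance to a yes-instance. The approximation bounds follow from the classical greedy inequality. A separate argument shows that, unless P = NP, the first problem has no polynomial-time constant-factor approximation even when $d=O(\log|\mathcal L|)$.

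**Keywords:** data cube, differential privacy, NP-hardness, approximation algorithms

## 1. INTRODUCTION

An agency that holds personal records usually publishes them as cross-tabulations, or *cuboids*, each of which counts the records by a subset of the attributes. Differential privacy [6] can be obtained by perturbing these counts. The agency must then decide which cuboids to perturb. Each additional source raises the noise needed in all of them, but a cuboid derived from a much finer source collects the noise of many cells.

Suppose that a hospital records Age, Region, Income, Diagnosis, and Treatment, each with five values. It wants six two-way tables: the three pairs in {Age, Region, Income} and the three in {Age, Diagnosis, Treatment}. In the units of Section 2, perturbing the six tables gives variance $6^2=36$. Perturbing only the five-way table gives $5^3=125$. Perturbing the two three-way tables gives $2^2\cdot5=20$.

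Ding et al. [4] turned this choice into two optimization problems. Their main result, Theorems 5–7 of [4], says that both are NP-hard and that greedy algorithms approximate both. Hardness is the difficult part. Any cuboid may serve as a source, so a reduction must control exponentially many candidates that it never mentions. The reduction in [4] builds five families of cuboids from a graph of maximum degree three, and defers the proof of correctness to a full version.

**Contributions.** We observe that the hospital example already contains a hardness proof. For two-way tables on five-valued attributes, a triangle is strictly more economical than any other source. The optimum therefore reveals whether the edges of a graph can be partitioned into triangles (Theorem 1). We also give an equally short reduction from ordinary Vertex Cover, so the saving does not depend on starting from a special problem.

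To complete the main result, we prove the guarantees of the two algorithms of [4], including their running times and their comparison with the baselines (Theorems 2 and 3). Here the greedy idea is the same as in [4]. Our analysis derives both ratios from one inequality and does not need the monotonicity of the greedy test asserted there.

Two extensions are not needed for the main result. One removes both searches from the first algorithm (Theorem 4). The other addresses the two questions in the remark after the hardness proof of [4]: hardness with logarithmically many dimensions, and hardness of approximation (Theorem 5). We do not revisit the separate results of [4] on consistency.

**Organization.** Section 2 defines the problems. Sections 3 and 4 state the hardness and approximation results. Section 5 gives the extensions, and Section 6 discusses earlier work. The Appendix contains all proofs.

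## 2. BACKGROUND AND PROBLEM

***Cuboids and Noise***

A table has $d$ dimensions, and dimension $i$ has cardinality $|A_i|$. We identify a cuboid with its set of dimensions. The *base cuboid* contains all of them. If $C\subseteq D$, each cell of $C$ is a sum of
$$\mathrm{mag}(C,D)=\prod_{i\in D\setminus C}|A_i|$$
cells of $D$. Otherwise we put $\mathrm{mag}(C,D)=\infty$.

Let $\mathcal L$ be the set of requested cuboids, with $n=|\mathcal L|\ge2$. The release method of [4] chooses a nonempty set $\mathcal R$ of sources, which need not lie in $\mathcal L$. It adds independent Laplace noise of scale $|\mathcal R|/\epsilon$ to their cells, and derives each requested cuboid from its best source. We measure variance in units of $2/\epsilon^2$. A cell of $C$ then has variance
$$\mathrm{noise}(C,\mathcal R)=|\mathcal R|^2\min_{D\in\mathcal R}\mathrm{mag}(C,D),$$
and the largest variance is
$$\mathrm{cost}(\mathcal R)=|\mathcal R|^2\mu(\mathcal R),\qquad\text{where }\ \mu(\mathcal R)=\max_{C\in\mathcal L}\min_{D\in\mathcal R}\mathrm{mag}(C,D).$$
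Every finite cost is a positive integer. The two *baselines* are $\mathcal R=\mathcal L$, of cost $n^2$, and $\mathcal R=\{\text{base cuboid}\}$.

***Problem Description***

*Problem 1.* (BOUND MAX VARIANCE) Find $\mathcal R$ minimizing $\mathrm{cost}(\mathcal R)$.

*Problem 2.* (PUBLISH MOST) Given a threshold $\theta_0$ and nonnegative weights on $\mathcal L$, call $C\in\mathcal L$ *precise* if $\mathrm{noise}(C,\mathcal R)\le\theta_0$. Find $\mathcal R$ maximizing the total weight of the precise cuboids.

In the running times of Theorems 2–4, as in those of [4], an operation on a number or a cuboid counts as one step. We write $B=\min\{3^d,2^dn\}$.

## 3. HARDNESS OF CHOOSING NOISE SOURCES

**THEOREM 1.** (Contains Theorem 5 of [4]) *BOUND MAX VARIANCE and PUBLISH MOST are NP-hard, with $n$ as the input size. This holds even if every requested cuboid has two dimensions, every cardinality is 5, and every weight is 1.*

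We reduce from the following standard problem.

**Fact** (Holyer [11]). *It is NP-complete to decide whether the edges of a graph can be partitioned into triangles.*

The graph itself is the instance: its vertices are dimensions of cardinality 5, and $\mathcal L$ is its edge set. A source with $j+2$ dimensions magnifies variance by $5^j$ and contains at most $\binom{j+2}{2}$ edges. This gives the following bounds.

| $\mu(\mathcal R)$ | 1 | 5 | 25 | 125 |
|---|---|---|---|---|
| Edges served by one source, at most | 1 | 3 | 6 | 10 |
| $\mathrm{cost}(\mathcal R)/n^2$, at least | 1 | **5/9** | 25/36 | 5/4 |

The last row keeps increasing after this point, and the value $5/9$ is attained exactly by partitions into triangles.

**EXAMPLE 3.1.** *The hospital's six tables form two edge-disjoint triangles, so the cost $20=\frac59\cdot6^2$ is optimal. Six tables forming a 6-cycle contain no triangle, so every choice of sources for them costs more than 20.*

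## 4. APPROXIMATING THE BEST NOISE SOURCES

Say that $D$ *covers $C$ at level $M$* if $\mathrm{mag}(C,D)\le M$. Both algorithms of [4] use the following routine, with ties broken arbitrarily.

> GREEDY$(M,s)$: Start with no sources. In each of $s$ steps, add a cuboid that covers, at level $M$, the greatest weight of still uncovered members of $\mathcal L$.

Its analysis is classical [12, 15].

**LEMMA 1.** *If some $k\ge1$ cuboids cover weight $W$ at level $M$, then GREEDY$(M,s)$ covers weight at least $(1-e^{-s/k})W$. If the weights are 1 and the $k$ cuboids cover all of $\mathcal L$, then so does GREEDY$(M,s)$ for $s=\min\{n,\lfloor k\ln n\rfloor+1\}$.*

### 4.1 Minimizing the Largest Variance

Use unit weights. Call $\theta$ *accepted* if GREEDY$(\theta/s^2,s)$ covers $\mathcal L$ for some $s\in\{1,\dots,n\}$. The output of such a run has cost at most $\theta$. In our units, the first algorithm of [4] is as follows.

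> **Algorithm 1.** Start with $[\theta_L,\theta_R]=[0,n^2]$. While $\theta_R-\theta_L>1/2$, test the midpoint. If it is accepted, make it the new $\theta_R$; otherwise make it the new $\theta_L$. Return the output of a run that accepts $\theta_R$.

**THEOREM 2.** (Theorem 6 of [4]) *Algorithm 1 runs in $O(Bn\log n)$ time. Its cost is at most $(\ln n+1)^2$ times the optimum, and at most the cost of either baseline.*

### 4.2 Maximizing the Precise Weight

> **Algorithm 2.** Run GREEDY$(\theta_0/s^2,s)$ for $s=1,\dots,n$, and return the best output.

**THEOREM 3.** (Theorem 7 of [4]) *Algorithm 2 runs in $O(Bdn)$ time. Its precise weight is at least $1-1/e$ times the optimum, and at least that of either baseline.*

## 5. DISCUSSION AND EXTENSIONS

### 5.1 The Original Reduction

Given a graph with $p$ vertices and a vertex cover budget $k$, the reduction in [4] requests:

- a one-dimensional cuboid on a binary dimension for each edge, and $3p$ further cuboids of this kind;
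- $2p$ three-dimensional cuboids;
- $2p$ four-dimensional cuboids, obtained by extending each three-dimensional one with a new dimension of cardinality 4.

Its threshold is $4(3p+k)^2$ in our units. The intended sources for the edges are triples of edges at a common vertex. However, every other triple is also an allowed source.

Take the graph $K_4$ and $k=2$. Choose the eight four-dimensional cuboids, and group the 18 one-dimensional cuboids into six triples. These $14=3p+k$ sources have $\mu=4$, so they meet the threshold. Yet $K_4$ has no vertex cover of size 2. The printed reduction therefore fails, although Theorem 1 confirms its conclusion.

### 5.2 Removing the Searches

The guarantee of Theorem 2 needs neither the binary search nor the loop over $s$.

> **Algorithm 3.** Let $\rho=\big(\frac{\ln n+1}{\ln n+1/2}\big)^2$. For $i=0,\dots,\lceil\log_\rho n^2\rceil$, run GREEDY with unit weights at level $\rho^i$ until $\mathcal L$ is covered. Return the cheapest among these outputs and the two baselines.

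**THEOREM 4.** *Algorithm 3 has the cost guarantees of Theorem 2 and runs in $O(B\log^2n)$ time.*

### 5.3 Few Dimensions and Hardness of Approximation

The algorithms above take time polynomial in $2^d$, and Theorem 1 does not exclude exact algorithms of that speed. Assuming P $\ne$ NP, the next theorem does.

**THEOREM 5.** *For every constant $c\ge1$ there are constants $K$ and $\gamma$ with the following property. On instances with all cardinalities equal to $K$ and $d\le\gamma\log n$, both of these tasks are NP-hard under polynomial-time Turing reductions: (i) approximating BOUND MAX VARIANCE within a factor $c$; (ii) solving PUBLISH MOST exactly, with unit weights.*

Only this theorem uses the following result.

**Fact** (Dinur, Guruswami, Khot, and Regev [5]). *For each fixed $r\ge3$, it is NP-hard to approximate minimum vertex cover in $r$-uniform hypergraphs within any constant factor smaller than $r-1$.*

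## 6. RELATED WORK

The model, the two problems, Algorithms 1 and 2, and the use of greedy covering to analyze them are due to Ding et al. [4]. Their reduction is the only earlier hardness argument for these problems that we know. Ding's dissertation [3] treats the same subject. We have not examined its text, and Section 5.1 concerns the conference version only. Later methods for releasing data cubes include the iterative algorithm of Hardt et al. [9] and the nonuniform noise budgets of Cormode et al. [2].

Triangle partition is an established starting point for reductions. Aggarwal et al. [1] use it for $k$-anonymity. Closest to our argument is its use by Goldschmidt et al. [8] for an edge-partition problem in optical networks, where triangles are also the most economical pieces. Our observation is that cardinality 5 gives triangles this role in Problem 1, with no limit imposed on the size of a source.

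Lemma 1 is the analysis of Johnson [12] and Nemhauser et al. [15]. Harinarayan et al. [10] apply greedy selection to data cubes without privacy, and Karloff and Mihail [13] prove inapproximability for view selection on general partial orders. The proof of Theorem 5 uses Gilbert's greedy codes [7]. The idea of using codes to obtain hardness in logarithmic dimension appears in Trevisan's work on geometric problems [16].

## 7. CONCLUSIONS

Selecting noise sources is NP-hard because two-way tables on five-valued attributes are best measured in triangles. One count establishes this, and one greedy inequality gives both approximation ratios of [4]. We have not determined whether the squared logarithm in Theorem 2 is necessary for algorithms that run in time polynomial in $2^d$.

## APPENDIX: Proofs

### A. The Main Result

**Proof of Theorem 1.** Take a graph with $n$ edges and no isolated vertices. Make each vertex a dimension of cardinality 5, and let $\mathcal L$ be the edge set. Then $d\le2n$. We claim that some $\mathcal R$ has cost at most $5n^2/9$ if and only if the edges can be partitioned into triangles.

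The $n/3$ triangles of a partition have $\mu=5$, and hence cost $5n^2/9$.

Conversely, any $\mathcal R$ of finite cost has $\mu(\mathcal R)=5^j$ for an integer $j\ge0$. Every edge then lies in a source with at most $j+2$ vertices, and such a source contains at most $\binom{j+2}{2}$ edges. Hence $|\mathcal R|\ge n/\binom{j+2}{2}$, and
$$\mathrm{cost}(\mathcal R)\ge n^2f(j),\qquad\text{where }\ f(j)=5^j\Big/\binom{j+2}{2}^2.$$
The ratio $f(j+1)/f(j)=5\big(\frac{j+1}{j+3}\big)^2$ is below 1 for $j=0$ and above 1 for $j\ge1$. So $f$ has its unique minimum at $f(1)=5/9$. A cost of at most $5n^2/9$ therefore forces $j=1$ and $|\mathcal R|=n/3$. The $n$ edges then lie in at most $n/3$ sets of at most three vertices, and these sets must be edge-disjoint triangles. This proves the claim, so Problem 1 is NP-hard.

For Problem 2, take unit weights and $\theta_0=5n^2/9$. The optimum is $n$ exactly when some $\mathcal R$ has cost at most $\theta_0$. □

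**Proof of Lemma 1.** Let $\Delta$ be $W$ minus the weight covered so far. If $\Delta>0$, one of the $k$ cuboids covers new weight at least $\Delta/k$, and so does the greedy choice. After $s$ steps, therefore, $\Delta\le(1-1/k)^sW\le e^{-s/k}W$.

In the second statement $W=n$, so fewer than one cuboid remains uncovered once $s>k\ln n$. Also, $n$ steps suffice, since each step covers a new cuboid until none remains. □

**Proof of Theorems 2 and 3.** We use two immediate properties of GREEDY.

- (a) GREEDY$(M,1)$ covers at least as much weight as the base cuboid does.
- (b) For $M\ge1$, GREEDY$(M,n)$ covers all the weight, because each requested cuboid covers itself.

*Guarantees of Algorithm 1.* Let $\mathcal R^*$ be optimal. Put $k=|\mathcal R^*|$ and $s=\min\{n,\lfloor k\ln n\rfloor+1\}$, so that $s\le k(\ln n+1)$. Let $U$ be the smallest of $s^2\mu(\mathcal R^*)$ and the two baseline costs. It suffices to show that the output costs at most $U$.

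By Lemma 1, (a), and (b), every $\theta\ge U$ is accepted. So throughout the search, $\theta_L<U$ and $\theta_R$ is accepted. The output thus costs at most $\theta_R\le\theta_L+1/2<U+1$. Its cost and $U$ are integers, so it costs at most $U$.

*Guarantees of Algorithm 2.* Assume that the optimum $W$ is positive. From an optimal solution, keep only one best source for each precise cuboid. These cuboids stay precise, and $k\le n$ sources remain. They cover weight $W$ at level $\theta_0/k^2$. By Lemma 1, the run with $s=k$ covers weight at least $(1-1/e)W$. Every cuboid covered by a run is precise for its output, which proves the ratio.

By (a), the run with $s=1$ does as well as the base cuboid. The baseline $\mathcal R=\mathcal L$ has no precise cuboid unless $\theta_0\ge n^2$, and in that case (b) applies to the run with $s=n$.

*Time Complexity.* There are at most $B$ pairs $C\subseteq D$ with $C\in\mathcal L$. List them in $O(B)$ time, by scanning either all $3^d$ nested pairs or all $2^dn$ candidate pairs. Each magnification is a quotient of two precomputed cell counts.

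A greedy run maintains, for each $D$, the uncovered weight that $D$ covers. Each pair $(C,D)$ causes at most one update, when $C$ is first covered. With unit weights, these values are integers in $[0,n]$ that only decrease, so a bucket queue gives $O(B)$ time per run. With general weights, a heap on the $2^d$ cuboids gives $O(Bd)$. One scan of the pairs evaluates an output. Algorithm 1 makes $O(n\log n)$ runs, and Algorithm 2 makes $n$. □

This completes the proof of the main result.

### B. Variants and Extensions

**Remark (hardness from Vertex Cover).** Theorem 5 of [4] also follows directly from the NP-completeness of deciding whether a graph $(V,E)$ has a vertex cover of size at most $k$ [14].

We may assume that there are no isolated vertices, that $k\ge1$, and that $n=|E|>k^2$. To arrange the last two conditions, increase $k$ by one and add a disjoint star with enough edges. Make each vertex a dimension of cardinality $n$, and request $V\setminus e$ for every edge $e$.

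A vertex cover $T$ of size at most $k$ gives the sources $\{V\setminus\{v\}:v\in T\}$, of cost at most $k^2n$.

Conversely, suppose $\mathrm{cost}(\mathcal R)\le k^2n<n^2$. The only finite magnifications are $1$, $n$, and $n^2$. The value $\mu=n^2$ is too costly, and so is $\mu=1$, which forces $\mathcal R\supseteq\mathcal L$. Thus $\mu=n$ and $|\mathcal R|\le k$, and each edge $e$ has a source $V\setminus S$ with $\varnothing\ne S\subseteq e$. Picking one omitted vertex from each source other than $V$ gives a vertex cover of size at most $k$. Problem 2 follows as before.

**Remark (cardinality 4).** The construction in [4] uses cardinalities at most 4, and Theorem 1 also holds with 4 in place of 5. The function $4^j/\binom{j+2}{2}^2$ attains its minimum $4/9$ exactly at $j=1$ and $j=2$. So cost at most $4n^2/9$ is achievable exactly when the edges split entirely into triangles or entirely into copies of $K_4$. Adding one disjoint triangle to the input excludes the second case and does not affect the first.

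**Proof of Theorem 4.** Let $\mathcal R^*$ be optimal, with $k$ sources and $\mu^*=\mu(\mathcal R^*)$. Since $1\le\mu^*\le n^2$, some level tried lies in $[\mu^*,\rho\mu^*]$. At this level, GREEDY finishes in one step if $k=1$, and within $k\ln n+1$ steps if $k\ge2$, by Lemma 1. Both numbers are at most $k(\ln n+1/2)$. The cost is therefore at most
$$k^2(\ln n+1/2)^2\rho\mu^*=(\ln n+1)^2\,\mathrm{cost}(\mathcal R^*).$$
The baselines are among the candidates. As $\ln\rho=\Theta(1/\ln n)$, there are $O(\log^2n)$ runs, each taking $O(B)$ time. □

**Proof of Theorem 5.** Fix an integer $K>4c$, and put $r=K^2+2$ and $\delta=1/(4r^2)$. Let $(V,E)$ be an $r$-uniform hypergraph whose smallest vertex cover has size $\tau\ge1$. Using an algorithm for either task, we find a vertex cover of size less than $K^2\tau$. Since $K^2<r-1$, this is NP-hard by [5].

*Codewords.* Identify a word with its set of (position, letter) pairs. Let $t=8\lceil\log_2|V|\rceil$ and $b=4^{1/\delta}$. Among the $b^t$ words of length $t$ over $b$ letters, at most $2^tb^{t-\delta t}=2^{-t}b^t$ agree with a given word in more than $\delta t$ positions. Since $2^t\ge|V|$, we can greedily choose words $W_v$, for $v\in V$, such that
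$$|W_v\cap W_{v'}|\le\delta t\qquad(v\ne v').$$
This takes polynomial time, because $b$ is a constant.

*Instance.* We try every $h\in\{0,\dots,t/8\}$ and keep the smallest vertex cover found. It is enough to analyze the value with $K^{h-1}<\tau\le K^h$. Put $u=(r-1)t$.

The dimensions all have cardinality $K$ and form two disjoint blocks, $[t]\times[b]$ and $[u+h]\times[K]$. We name each cuboid by the set of dimensions that it *omits*. A source $S$ can then serve $X$ exactly when $S\subseteq X$, with magnification $K^{|X\setminus S|}$. We request:

- the set $X_e=\bigcup_{v\in e}W_v$ in the first block, for each $e\in E$;
- all $K^{u+h}$ words of length $u+h$ in the second block.

The instance has polynomial size. Moreover, $d=O(t)$ and $n\ge2^t$, so $d\le\gamma\log n$ for a constant $\gamma$ depending only on $c$.

*A cheap solution.* Take the sources $W_v$ for $v$ in a smallest vertex cover, together with all $K^h$ prefixes of length $h$ in the second block. These are at most $2K^h$ sources with $\mu\le K^u$, so they cost at most $4K^{u+2h}$. A $c$-approximation for Problem 1, or an exact solution of Problem 2 with $\theta_0=4K^{u+2h}$, therefore gives $\mathcal R$ with
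$$|\mathcal R|^2K^j<K^{u+2h+1},\qquad\text{where }K^j=\mu(\mathcal R).\tag{1}$$

*The solution has few sources.* By (1), $j\le u+2h$. At level $K^j$, one source covers at most $K^j$ words of the second block, since it must fix all but at most $j$ positions. Hence $|\mathcal R|\ge K^{u+h-j}$, and substituting this into (1) gives $j\ge u$. Using (1) again, $|\mathcal R|<K^{h+1}<K^2\tau$.

*The sources give a vertex cover.* For each $S\in\mathcal R$, choose a vertex $v$ maximizing $|S\cap W_v|$. Consider a hyperedge $e$, and a source $S\subseteq X_e$ in $\mathcal R$ with $|X_e\setminus S|\le j$. Then
$$|S|\ge rt-\binom r2\delta t-(u+2h)\ge t-\frac t8-\frac t4>\frac t2.$$
So some $v\in e$ has $|S\cap W_v|>t/(2r)$. Every $v\notin e$ has $|S\cap W_v|\le r\delta t=t/(4r)$. The vertex chosen for $S$ therefore lies in $e$. The chosen vertices form a vertex cover of size at most $|\mathcal R|<K^2\tau$. □
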